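\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[ruled]{algorithm2e}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\proj}{\mathrm{proj}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\title{Beyond $1+2\beta$: Ordinal Approximation for $k$-Median and\\ Facility Location given Candidate Positions and Full Rankings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study metric facility location problems in which the distances between facilities are known, but each agent only reports a ranking of the facilities. Anshelevich and Zhu showed how to turn a $\beta$-approximation algorithm into an ordinal algorithm with distortion $1+2\beta$. This bound is never below 3, and for $k$-median it is about 4.47 even with an optimal approximation algorithm. We get past both limits by using the agents' full rankings. For $k$-median we give a deterministic polynomial-time algorithm with distortion $4+\eps$, for any fixed $\eps>0$. For uncapacitated facility location with arbitrary nonnegative opening costs, we give polynomial-time algorithms with distortion 2.8 (deterministic) and 2.22 (randomized, in expectation), whereas top choices alone cannot beat 3. For $k$-center, on the other hand, we show that their bound of 5 is optimal among deterministic polynomial-time algorithms unless $\mathrm{P}=\mathrm{NP}$.
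\end{abstract}

\section{Introduction}

A planner who chooses where to open stores or clinics usually knows the possible sites, but not how far each customer is from each site. What the customers can easily provide is a ranking of the sites. The quality of an algorithm which uses only this information is measured by its {\em distortion}: the largest ratio between its cost and the optimum cost, over all metrics which agree with its input.

Anshelevich and Zhu \cite{AZ} studied a general class of such problems. Their main theorem says that if every agent is moved to its top choice, and the resulting {\em projected problem} is solved within a factor $\beta$, then the distortion is at most $1+2\beta$. This gives distortion 3 with unlimited computation, and in polynomial time for matching. They also applied it to three NP-hard problems: $k$-median, facility location, and $k$-center. Approximation algorithms for these problems have now reached their hardness thresholds \cite{OAI,HMM}, so better general-purpose algorithms cannot lower the bound further. This leaves the following question:

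\medskip
{\em \noindent For which of these problems can a polynomial-time algorithm beat $1+2\beta$?}

\subsection{Our Contributions}

We show that, given full rankings, the bound can be beaten for $k$-median and for uncapacitated facility location. For $k$-center it cannot be beaten deterministically unless $\mathrm{P}=\mathrm{NP}$. Table~\ref{tab} lists the results.

\begin{table}[htb]
\centering
\begin{tabular}{|l|c|c|c|}
\hline
 & Previous best & This paper & Lower bound\\ \hline
$k$-median, deterministic & $3+4/e+\eps\approx4.47$ & $\mathbf{4+\eps}$ & 3 \cite{ABP}\\ \hline
Facility location, deterministic & 3.17 & \textbf{2.8} & \textbf{2.2}\\ \hline
Facility location, randomized & 3.17 & \textbf{2.22} & --\\ \hline
$k$-center, deterministic & 5 & -- & \textbf{5} if $\mathrm{P}\ne\mathrm{NP}$\\ \hline
\end{tabular}
\caption{Distortion in polynomial time for the uncapacitated problems, given full rankings and the distances between facilities. New bounds are in bold. The previous bounds combine \cite{AZ} with the algorithms discussed in Section~\ref{sec-related}.}
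\label{tab}
\end{table}

We begin with $k$-median. The analysis in \cite{AZ} uses the fact that an agent's distance to a facility $f$ is at least half the distance from its top choice to $f$. A ranking tells us more: this distance is at least half the {\em diameter} of the set of facilities ranked at least as high as $f$. We write a linear program with these diameters as costs, and round it to a solution with $k+O(1)$ facilities whose projected cost is within $\frac32+\eps$ of its value. Removing the extra facilities gives distortion $4+\eps$ (Theorem~\ref{thm-median}).

We then turn to facility location, where even an exact solution of the projected problem only guarantees distortion 3. It is remarked in \cite{AZ} that 3 is the best possible. For facility location this is true if only top choices are known (Theorem~\ref{thm-top}), but it is not true for full rankings. Instead of projecting an agent to its top choice, we project it to a distribution over facilities, obtained from a zero-sum game against the unknown optimum. This gives distortion 2.22 with randomization (Theorem~\ref{thm-rand}) and 2.8 without it (Theorem~\ref{thm-det}).

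Our lower bounds are in the Appendix. The one for $k$-center shows that $1+2\beta$ is tight at $\beta=2$ for deterministic polynomial-time reductions, unless $\mathrm{P}=\mathrm{NP}$. This is why our improvements are specific to each problem.

\subsection{Discussion and Related Work}\label{sec-related}

For choosing a single facility, the optimal deterministic distortion is 3, with or without the facility locations \cite{ABP,AZ,GHS}. For several facilities rankings alone are not enough, and \cite{BCFRSS,PS} add queries for the agents' distances. In the model of \cite{AZ}, recent work considers group-fair objectives \cite{V} and matching with additional approval information \cite{GKRSV}. The latter uses the radius of a ranking prefix around the top choice, which is a close relative of our prefix diameter. The same kind of lower bound on distances underlies the biased metrics of \cite{CR}.

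For $k$-median with known distances, a recent preprint \cite{OAI} gives $\beta=1+2/e+\eps$, matching the hardness of \cite{JMS}. For facility location, the optimal factor $\beta\approx1.463$ \cite{HMM} gives distortion 3.93. One does better by approximating opening costs within $\gamma$ and distances within $1+2e^{-\gamma}$ \cite{BA}. The proof in \cite{AZ} then yields $\max\{\gamma,3+4e^{-\gamma}\}$, which is about 3.17 for the best $\gamma$.

Our $k$-median algorithm uses the iterative rounding step of Byrka et al.\ \cite{B1}, whose analysis loses a factor of 2. To control the number of facilities we split large steps, bias the choice of step, and use an exponential potential, all as in \cite{B2}. The main new ingredient is a potential which depends on the current radii of the fractional solution and loses only $\frac32$ against prefix diameters. We also replace the preprocessing of \cite{B2} by an early stopping rule. The extra facilities are removed by the method of Li and Svensson \cite{LS}. For facility location we use the rounding of Chudak and Shmoys \cite{CS}, scaled as in \cite{BA}. Solving a game and then rounding it is an idea from work on stable committees \cite{CJMW,JMW}. We prove everything we need from these papers, and otherwise rely only on standard facts about linear programming \cite{GLS}.

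\section{Model and Notation}

There is a set $\mathcal A$ of $n$ agents and a set $\mathcal F$ of $m$ facilities in a metric space $d$, where points may share a location. We are given the rational distances $l(f,g)$ between facilities, and a total order $\succ_i$ on $\mathcal F$ for each agent $i$. The top choice of $i$ is $t_i$. The metric $d$ is {\em consistent} with the input if it agrees with $l$, and $f\succ_i g$ implies $d(i,f)\le d(i,g)$. The distance to a set is the distance to its closest member, and $a^+=\max\{a,0\}$.

An algorithm opens a nonempty set $S\subseteq\mathcal F$ and assigns each agent to its favorite member of $S$. In {\em $k$-median} we require $|S|\le k$, and the cost is $\sum_i d(i,S)$. In {\em $k$-center} the sum is replaced by a maximum. In {\em facility location}, $S$ is unrestricted, each $f$ has a known rational opening cost $\omega_f\ge0$, and the cost is $\omega(S)+\sum_i d(i,S)$, where $\omega(S)=\sum_{f\in S}\omega_f$. An algorithm has distortion at most $\alpha$ if, for every input and every consistent $d$, its expected cost is at most $\alpha$ times the optimum cost $\OPT$ under $d$.

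\paragraph{Prefixes.} The following two quantities can be computed from the input:
\[
\Delta_i(f)=\max\{l(g,h): g,h\succeq_i f\},\qquad D_i(f,S)=\min\{l(g,S): g\succeq_i f\}.
\]
Note that $\Delta_i(f)$ never decreases as $f$ moves down the ranking of $i$.

\begin{lemma}\label{lem-basic}
For every consistent $d$, agent $i$, facilities $f,g$, and nonempty $S\subseteq \mathcal F$:
\begin{enumerate}
\item[(a)] $\Delta_i(f)\le 2d(i,f)$;
\item[(b)] $l(f,g)\le\max\{\Delta_i(f),\Delta_i(g)\}$ and $l(t_i,f)\le\Delta_i(f)$;
\item[(c)] $d(i,S)\le d(i,f)+D_i(f,S)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Every facility ranked at least as high as $f$ is within $d(i,f)$ of $i$, so the triangle inequality gives (a) and (c). For (b), any two facilities lie in the prefix which ends at the lower ranked one.
\end{proof}

\paragraph{Fractional solutions.} Let $Q$ be the polytope of pairs $(x,y)$ with $0\le x_{if}\le y_f\le1$ and $\sum_f x_{if}=1$ for every $i$. We write $\Delta(x)=\sum_{i,f}x_{if}\Delta_i(f)$ and $\omega(y)=\sum_f\omega_fy_f$.

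\section{Distortion of $k$-Median}

In this section we give a deterministic algorithm with distortion $4+\eps$. Let $\proj(S)=\sum_i l(t_i,S)$ be the projected cost of $S$. Let $(x,y)$ minimize $\Delta(x)$ over the points of $Q$ with $\sum_fy_f\le k$, and let $L=\Delta(x)$. Applying Lemma~\ref{lem-basic} to the true optimum, we have for every consistent $d$ that
\begin{equation}\label{eq-lower}
L\le2\,\OPT\qquad\text{and}\qquad \min_{|O|\le k}\proj(O)\le2\,\OPT .
\end{equation}
If the top choices occupy at most $k$ distinct locations, then opening a facility at each of them is optimal. We assume otherwise, so both left-hand sides in \eqref{eq-lower} are positive. (If $L=0$, each such location carries at least one unit of $y$.)

For each facility $f$, cut the interval $[0,y_f]$ at the points $x_{if}$. Each piece becomes a {\em copy} of $f$, with {\em mass} equal to its length and with the same values of $l$ and $\Delta_i$ as $f$. Opening a copy means opening its facility. There are $N\le m(n+1)$ copies. Let $P_i$ consist of the copies inside $[0,x_{if}]$, over all $f$; its total mass is 1.

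\subsection{Opening One Facility}

A {\em state} consists of a nonempty set $S$ of open facilities, and a current mass $z_f\ge0$ for each copy $f$ which is at most its initial mass. Let $|z|$ be the total mass, and let $z(v,\rho)$ be the mass within distance $\rho$ of $v$. The {\em radius} $R_f$ is the least $\rho$ with $z(f,\rho)\ge1$; it is infinite if $|z|<1$.

Suppose that $|z|\ge1$. Set $w_{fh}=1$ if $l(f,h)<R_f$ and $w_{fh}=0$ if $l(f,h)>R_f$. Give the copies $h$ at distance exactly $R_f$ a common value $w_{fh}\in(0,1]$, chosen so that
\begin{equation}\label{eq-unit}
\textstyle\sum_h z_hw_{fh}=1 .
\end{equation}
For a copy $h$ and $\theta\in(0,1]$, the {\em step} $(h,\theta)$ opens $h$ and replaces every $z_f$ by $z_f(1-\theta w_{fh})$. Since masses only decrease, {\em radii never decrease}. Our potential relies on this fact.

For an agent $i$ and $f\in P_i$, let $M_{if}=\max\{\Delta_i(f),R_f\}$, and for $s\ge0$ define
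\[
\varphi_{if}(s)=\min\{s,\Delta_i(f)\}+\tfrac12\min\{(s-M_{if})^+,\Delta_i(f)\}.
\]
This function has slope 1 on $[0,\Delta_i(f)]$, slope $\frac12$ on $[M_{if},M_{if}+\Delta_i(f)]$, and slope 0 elsewhere. It is at most $\frac32\Delta_i(f)$, and it does not increase when $R_f$ grows. With $b_i=l(t_i,S)$ and $p_i=\sum_{f\in P_i}z_f\le1$, define
\[
\Phi_i=(1-p_i)b_i+\sum_{f\in P_i}z_f\varphi_{if}(b_i),\qquad V_i=\sum_{f\in P_i}z_f\Delta_i(f),
\]
and let $\Phi=\sum_i\Phi_i$ and $V=\sum_iV_i$. Thus the mass which $i$ has lost pays the distance from $t_i$ to $S$, and the remaining mass pays at most $\frac32$ times its prefix diameter. With the initial masses, $\Phi\le\frac32L$ and $V=L$.

\begin{lemma}\label{lem-step}
In any state with $|z|\ge1$, and for any agent $i$, there are numbers $\xi_{ih}$ such that the step $(h,\theta)$ increases $\Phi_i$ by at most $\theta\xi_{ih}$, and
\[
\sum_hz_h\xi_{ih}\le0,\qquad \sum_hz_h\xi_{ih}^+\le\Phi_i+3V_i .
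\]
\end{lemma}

\begin{proof}
We omit the index $i$ from $P,p,b,M,\varphi,\xi$, and write $\Delta_f=\Delta_i(f)$. All quantities refer to the state before the step. Let $b_h=\min\{b,l(t_i,h)\}$. Since radii do not decrease, the new value of $\Phi_i$ is at most
\[
(1-p)b_h+\sum_{f\in P}z_f\big[\theta w_{fh}b_h+(1-\theta w_{fh})\varphi_f(b_h)\big].
\]
This is affine in $\theta$, and at most $\Phi_i$ for $\theta=0$. So we can take $\xi_h$ to be its value for $\theta=1$ minus $\Phi_i$:
\begin{align}
\xi_h&=-(1-p)(b-b_h)+\sum_{f\in P}z_fA_{fh},\quad\text{where}\label{eq-xi}\\
A_{fh}&=w_{fh}\big(b_h-\varphi_f(b)\big)+(1-w_{fh})\big(\varphi_f(b_h)-\varphi_f(b)\big).\nonumber
\end{align}

For $g\in P$ let $a_g=\min\{b,\Delta_g\}$, so that $b_g\le a_g$. Now fix $f\in P$, and let $\nu_g=z_g(1-w_{fg})$ for $g\in P$. If $\nu_g>0$ then $R_f\le l(f,g)$, and so by Lemma~\ref{lem-basic}(b),
\begin{equation}\label{eq-M}
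M_f\le\max\{\Delta_f,\Delta_g\}\qquad\text{whenever }\nu_g>0 .
\end{equation}
If $w_{fh}>0$ then $l(t_i,h)\le\Delta_f+R_f$, and so $b_h\le B:=\min\{b,M_f+\Delta_f\}$. By \eqref{eq-unit}, we have $\sum_{h\notin P}z_hw_{fh}=1-p+\sum_{g\in P}\nu_g$. Therefore
\begin{equation}\label{eq-kill}
\sum_hz_hw_{fh}b_h\le(1-p)b+\sum_{g\in P}(z_g-\nu_g)a_g+\sum_{g\in P}\nu_gB .
\end{equation}

Let $\chi(s)=s-\varphi_f(s)$, which is nonnegative and nondecreasing, and let $\psi=\frac12(B-M_f)^+$. From the slopes of $\varphi_f$ we get
\[
\varphi_f(b)=\varphi_f(B)=a_f+\psi,\qquad \chi(B)=\chi(\min\{b,M_f\})+\psi .
\]
The second term of $A_{fh}$ is never positive. We drop it for $h\notin P$, use $b_g\le a_g$ in it for $g\in P$, and apply \eqref{eq-unit} and \eqref{eq-kill} to the first term. This gives
\begin{equation}\label{eq-A}
\sum_hz_hA_{fh}\le(1-p)b+\sum_{g\in P}z_ga_g-a_f-\psi+\sum_{g\in P}\nu_g\big(\chi(B)-\chi(a_g)\big).
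\end{equation}

We claim that $\chi(a_g)\ge\chi(\min\{b,M_f\})$ whenever $\nu_g>0$. If $M_f=\Delta_f$, the right side is 0. Otherwise \eqref{eq-M} forces $\Delta_g\ge M_f$, so $a_g\ge\min\{b,M_f\}$. This proves the claim. Since $\sum_g\nu_g\le1$, the last sum in \eqref{eq-A} is therefore at most $\psi$. Multiplying \eqref{eq-A} by $z_f$ and summing over $f\in P$,
\[
\sum_hz_h\sum_{f\in P}z_fA_{fh}\le(1-p)\sum_{f\in P}z_f(b-a_f)\le(1-p)\sum_hz_h(b-b_h).
\]
Together with \eqref{eq-xi}, this is the first inequality of the lemma.

For the second, \eqref{eq-xi} shows that $\xi_h^+\le\sum_{f\in P}z_fw_{fh}b_h$. By \eqref{eq-M}, $B\le2\Delta_f+\Delta_g$ whenever $\nu_g>0$. So the right side of \eqref{eq-kill} is at most $(1-p)b+2\Delta_f+V_i$. Multiplying by $z_f$ and summing gives at most $(1-p)b+3V_i\le\Phi_i+3V_i$.
\end{proof}

\subsection{Rounding with a Constant Number of Extra Facilities}

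We will take steps only until $V$ is small, and then finish with a cruder rounding. The next lemma combines heaviest-first filtering, as in \cite{HPST}, with systematic sampling.

\begin{lemma}\label{lem-finish}
Given a state, we can find in polynomial time a set $T$ of at most $\lceil|z|\rceil$ facilities such that $\proj(S\cup T)\le\Phi+24V$. If $|z|<1$, then $\proj(S\cup T)\le\Phi$.
\end{lemma}

\begin{proof}
Let $\rho_0$ be one seventh of the smallest positive value of $l$, and let $\rho_j=4^j\rho_0$, up to the first $j$ with $\rho_j\ge\max l$. We build successively coarser partitions $\Pi_j$ of the copies, with parts of diameter at most $4\rho_j$. Let $\Pi_{-1}$ consist of singletons.

For each $v\in\mathcal F$, let $U_v$ be the union of the parts of $\Pi_{j-1}$ which contain a copy within $\rho_j$ of $v$. All of $U_v$ lies within $2\rho_j$ of $v$. Scan the nonempty sets $U_v$ from heaviest to lightest, and keep each one which is disjoint from those already kept. The kept sets and the remaining parts of $\Pi_{j-1}$ form $\Pi_j$. Every nonempty $U_v$ meets a kept set of at least the same mass. That set has mass at least $z(v,\rho_j)$, and lies within $6\rho_j$ of $v$.

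Order the copies so that every part of every $\Pi_j$ is consecutive, and lay them along $[0,|z|)$ as half-open intervals of lengths $z_f$. Draw $u$ uniformly from $[0,1)$, and let $T$ consist of the copies whose intervals meet $u+\mathbb Z$. Then $|T|\le\lceil|z|\rceil$, and a part of mass $\mu$ meets $T$ with probability $\min\{1,\mu\}$. It follows that for $0\le\rho\le\max l$,
\[
\Pr[l(v,T)>24\rho]\le(1-z(v,\rho))^+ .
\]
Indeed, take the least $j\ge0$ with $\rho_j\ge\rho$. If $j\ge1$ then $6\rho_j\le24\rho$, and if $j=0$ then $l(v,T)\le6\rho_0$ implies $l(v,T)=0$. Setting $v=t_i$, we obtain
\[
\E\, l(t_i,S\cup T)\le\int_0^{b_i}\Big(1-\sum_{f\in P_i:\,24\Delta_i(f)\le s}z_f\Big)ds\le(1-p_i)b_i+24V_i\le\Phi_i+24V_i .
\]
If $|z|<1$, then $T$ has at most one copy, and it is $f$ with probability $z_f$. In this case the expectation is at most $(1-p_i)b_i+\sum_{f\in P_i}z_f\min\{b_i,\Delta_i(f)\}\le\Phi_i$. There are at most $N+1$ possible sets $T$, and we return the best one.
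\end{proof}

Fix $\eps\le\frac18$ with $1/\eps$ a positive integer, and let $\Lambda=40/\eps^2$. Let $r_h=\sum_fz_fw_{fh}$ be the mass removed by the step $(h,1)$. Set $\theta_h=1$ if $r_h\le\Lambda$, and $\theta_h=\Lambda/r_h$ otherwise. Our algorithm is greedy with respect to
\[
\Gamma=\Phi+\eps V+\eps L\,e^{Y/\Lambda^2},\qquad\text{where } Y=(\text{number of steps taken})+|z|-k .
\]

\begin{algorithm}[htb]
\caption{Rounding for $k$-median.}\label{alg-median}
\KwIn{The rankings, the distances $l$, and $k$.}
\KwOut{A set of facilities.}
Compute $(x,y)$ and the copies. Let $z$ be the initial masses, and let $S$ contain one arbitrary facility\;
\While{$|z|\ge1$ and $V>\eps L$}{
Among the steps $(h,\theta_h)$, take the one which results in the smallest $\Gamma$\;
}
Return $S\cup T$, where $T$ is given by Lemma~\ref{lem-finish}\;
\end{algorithm}

\begin{lemma}\label{lem-progress}
If $\Gamma\le2L$, $|z|\ge1$ and $V>\eps L$, then some step $(h,\theta_h)$ decreases $\Gamma$ by at least $\zeta:=\eps^2L/(8k)$.
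\end{lemma}

\begin{proof}
Give the step at $h$ the weight $\mu_h=z_h$ if $r_h\le1$, and $\mu_h=(1+4/\Lambda)z_h/\theta_h$ otherwise. Then $z_h\le\mu_h\theta_h\le(1+4/\Lambda)z_h$. By \eqref{eq-unit} we have $\sum_hz_hr_h=|z|$, and so $\sum_h\mu_h\le2\sum_hz_h(1+r_h)\le4k$. It is thus enough to show that the weighted sum of the changes in $\Gamma$ is at most $-\eps^2L/2$.

By Lemma~\ref{lem-step}, the weighted sum of the changes in $\Phi$ is at most $\frac4\Lambda(\Phi+3V)\le\frac{20L}\Lambda=\eps^2L/2$. By \eqref{eq-unit}, the weighted sum of the changes in $\eps V$ is at most $-\eps V\le-\eps^2L$. It remains to show that the exponential term contributes at most 0.

The step at $h$ changes $Y$ by $\delta_h=1-\theta_hr_h$. If $r_h\le1$, then
\[
e^{\delta_h/\Lambda^2}-1\le\Lambda^{-2}(1+\Lambda^{-2})(1-r_h).
\]
If $r_h>1$, then $\theta_h(r_h-1)(1-1/\Lambda)\le-\delta_h\le\Lambda$. Since $e^{-s}-1\le-s(1-s)$ for $s\ge0$,
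\[
e^{\delta_h/\Lambda^2}-1\le-\Lambda^{-2}(1-1/\Lambda)^2\,\theta_h(r_h-1).
\]
Because $\sum_hz_hr_h=|z|$, the sums $\sum_hz_h(1-r_h)^+$ and $\sum_hz_h(r_h-1)^+$ have a common value $\sigma$. Hence
\[
\sum_h\mu_h\big(e^{\delta_h/\Lambda^2}-1\big)\le\frac{\sigma}{\Lambda^2}\Big[1+\frac1{\Lambda^2}-\Big(1+\frac4\Lambda\Big)\Big(1-\frac1\Lambda\Big)^2\Big]\le0,
\]
where the last inequality holds for all $\Lambda\ge5$.
\end{proof}

\begin{lemma}\label{lem-pseudo}
Algorithm~\ref{alg-median} can be implemented in polynomial time. It returns at most $k+c$ facilities with projected cost at most $(\frac32+26\eps)L$, where $c=2+\lceil\Lambda^2\ln(2/\eps)\rceil$.
\end{lemma}

\begin{proof}
Initially $Y\le0$, so $\Gamma\le(\frac32+2\eps)L\le2L$. By Lemma~\ref{lem-progress} this remains true throughout. Thus $Y\le\Lambda^2\ln(2/\eps)$ at all times. In particular there are at most $k+c$ steps, and at the end $|S\cup T|\le k+Y+2\le k+c$. Whichever condition ends the loop, Lemma~\ref{lem-finish} gives $\proj(S\cup T)\le\Phi+24\eps L\le(\frac32+26\eps)L$.

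To keep the numbers short, we evaluate $\Gamma$ only to within $\zeta/4$, so the chosen step still gains $\zeta/2$. After each step we round the masses down to multiples of $2^{-q}$. This does not increase $V$ or $Y$ and does not decrease any radius, so it increases $\Gamma$ by at most $nN2^{-q}\max l$. That is below $\zeta/2$ for some $q$ polynomial in the input size, so $\Gamma$ still never increases.
\end{proof}

\subsection{Removing the Extra Facilities}

The next argument is due to Li and Svensson \cite{LS}. We give a version which does not first delete facilities from the instance.

\begin{lemma}\label{lem-remove}
Let $O$ minimize $\proj$ among sets of at most $k$ facilities. For fixed $c$ and $\eps$, given a set $T_0$ of at most $k+c$ facilities, we can find in polynomial time at most $k$ facilities with projected cost at most $(1+\eps)Z$, where $Z=\max\{\proj(T_0),\proj(O)\}$.
\end{lemma}

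\begin{proof}
We generate polynomially many sets, and return the best one of size at most $k$. Starting from $T_0$, repeatedly delete the facility whose deletion is cheapest, until at most $k$ remain. If every deletion costs at most $\eps Z/c$, we are done. Otherwise let $T$ be the set just before the first deletion which costs more. Then $|T|>k$ and $\proj(T)\le2Z$. We try all of the at most $c$ possibilities for $T$.

For $g\in T$ let $\lambda_g=l(g,T\setminus\{g\})$. Assign each agent $i$ to a member of $T$ closest to $t_i$, and let $\mathcal A_g$ be the set of agents assigned to $g$. Deleting $g$ costs at most $|\mathcal A_g|\lambda_g$, so $|\mathcal A_g|\lambda_g>\eps Z/c$. Let $\delta=\eps/12$, and call $g$ {\em settled} if $l(g,O)\le\delta\lambda_g$. If $g$ is not settled, then
\[
\delta\eps Z/c<|\mathcal A_g|\,l(g,O)\le\sum_{i\in\mathcal A_g}\big(l(t_i,T)+l(t_i,O)\big).
\]
So the number $u$ of unsettled facilities is at most $3c/(\delta\eps)$. For each settled $g$ choose $o_g\in O$ within $\delta\lambda_g$ of $g$. These are distinct since $\delta<\frac12$. The set $W$ of the other members of $O$ therefore has size at most $k-(|T|-u)<u$. We try all possibilities for $W$ and for the set of unsettled facilities.

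Call $i$ {\em near} a settled $g$ if $l(t_i,g)<\lambda_g/3$; this holds for at most one $g$. For each settled $g$, choose the facility $f_g$ within $\delta\lambda_g$ of $g$ which minimizes $\sum_{i\text{ near }g}l(t_i,W\cup\{f_g\})$. The set consisting of $W$ and all the $f_g$ has size at most $k$, and we now bound its cost.

If $i$ is near $g$, then $l(t_i,o_g)\le(\frac13+\delta)\lambda_g$. For any other settled $g'$, we have $l(t_i,o_{g'})\ge(\frac23-\delta)l(g,g')\ge(\frac23-\delta)\lambda_g$. Hence $l(t_i,O)=l(t_i,W\cup\{o_g\})$, and the agents near $g$ together pay no more than they do in $O$.

Any other agent is served in $O$ either by $W$, which is open, or by some $o_g$ with $l(t_i,o_g)\ge(\frac13-\delta)\lambda_g$. Since $l(o_g,f_g)\le2\delta\lambda_g$, its cost grows by a factor of at most $1+12\delta=1+\eps$.
\end{proof}

\begin{theorem}\label{thm-median}
For every fixed $\eps>0$, there is a deterministic polynomial-time algorithm for $k$-median which, given the full rankings and $l$, has distortion at most $4+\eps$.
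\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem-remove} to the output of Algorithm~\ref{alg-median}, and call the result $S$. By Lemma~\ref{lem-pseudo} and \eqref{eq-lower}, $\proj(S)\le(1+\eps)(3+52\eps)\OPT$ for every consistent $d$. Since $t_i$ is a closest facility to $i$,
\[
\sum_id(i,S)\le\sum_id(i,t_i)+\proj(S)\le\big(1+(1+\eps)(3+52\eps)\big)\OPT .
\]
Rescaling $\eps$ completes the proof.
\end{proof}

\section{Distortion of Facility Location}

In this section we obtain distortion below 3. By Lemma~\ref{lem-basic}(c), agent $i$ loses at most $D_i(o_i,S)$ compared to its facility $o_i$ in the optimum. This loss is zero if $i$ likes some member of $S$ at least as much as $o_i$, a saving which the projected problem ignores. We first show how to make the loss small against one known fractional solution, and then against all solutions at once.

\subsection{Rounding against a Fractional Solution}

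Fix $(x,y)\in Q$. For each agent $i$, lay the facilities along $(0,1]$ from best to worst, giving $f$ a left-open, right-closed interval of length $x_{if}$. Let $f_i(u)$ be the facility at position $u$, and let $\delta_i(u)=\Delta_i(f_i(u))$. Then $\Delta(x)=\sum_i\int_0^1\delta_i(u)\,du$. Moreover, $\delta_i$ is a nonnegative combination of {\em threshold functions} $\mathbf 1[u>a]$ with $0\le a<1$. For $\tau\in(0,1]$ define
\[
C_i^\tau(S)=\frac1\tau\int_0^\tau D_i(f_i(u),S)\,du .
\]

\begin{lemma}\label{lem-round}
Fix rationals $\gamma>1$ and $\tau\in[1/\gamma,1]$, and suppose that $\kappa$ satisfies
\begin{equation}\label{eq-H}
H(a):=\frac{(1+\gamma a)e^{-\gamma a}-e^{-\gamma\tau}+e^{-\gamma}}{\gamma\tau}\le\kappa(1-a)\qquad\text{for all }a\in[0,1/\gamma].
\end{equation}
Given $(x,y)\in Q$, we can find in deterministic polynomial time a nonempty set $S$ with
\[
\omega(S)+\sum_iC_i^\tau(S)\le\gamma\,\omega(y)+\kappa\,\Delta(x).
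\]
\end{lemma}

\begin{proof}
Let $\hat x_{if}$ be the length of the part of $(0,1/\gamma]$ on which $f_i(u)=f$. Split each facility $f$ into copies by cutting $[0,\gamma y_f]$ at the integers and at the points $\gamma\hat x_{if}$. Let $N_i$ consist of the copies inside $[0,\gamma\hat x_{if}]$, over all $f$. It has mass 1 and diameter at most $\delta_i(1/\gamma)$.

Scan the agents in nondecreasing order of $\delta_i(1/\gamma)$, and keep $N_i$ if it is disjoint from the sets already kept. In each kept set open exactly one copy, chosen with probability equal to its mass. Open every copy outside the kept sets with probability equal to its mass. All these choices are independent. Then $\E\,\omega(S)\le\gamma\omega(y)$. Since $1-s\le e^{-s}$, a set of copies of mass $\mu$ has no open member with probability at most $e^{-\mu}$.

Fix an agent $i$. The set $N_i$ meets a kept set of diameter at most $\delta_i(1/\gamma)$. So some $g\succeq_if_i(1/\gamma)$ always has $l(g,S)\le\delta_i(1/\gamma)$. Thus $D_i(f_i(u),S)$ is at most $\delta_i(1/\gamma)$ for $u\ge1/\gamma$, and at most $l(t_i,g)+l(g,S)\le2\delta_i(1/\gamma)$ for smaller $u$. In every outcome, therefore,
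\begin{equation}\label{eq-backup}
C_i^\tau(S)\le\Big(1+\frac1{\gamma\tau}\Big)\delta_i(1/\gamma).
\end{equation}

Let $U=\inf\{u:f_i(u)\in S\}$, with $U=1$ if there is no such $u$. The facilities at positions in $(0,u]$ have copies of total mass at least $\gamma u$, so $\Pr[U\ge u]\le e^{-\gamma u}$. We can thus couple $S$ with an exponential random variable $X$ of rate $\gamma$ so that $U\le X$. As $U$ takes finitely many values, $U<X$ almost surely.

If $X\le1$, then some $g\succeq_if_i(X)$ is open. In this case $D_i(f_i(u),S)$ is 0 for $u\ge X$, and at most $l(t_i,g)\le\delta_i(X)$ for $u<X$. If $X>1$ we use \eqref{eq-backup}. Together,
\[
\E\,C_i^\tau(S)\le\int_0^1\gamma e^{-\gamma u}\min\{u/\tau,1\}\,\delta_i(u)\,du+e^{-\gamma}\Big(1+\frac1{\gamma\tau}\Big)\delta_i(1/\gamma).
\]

We claim that the right side is at most $\kappa\int_0^1\delta_i(u)\,du$. By linearity it is enough to check this for $\delta_i(u)=\mathbf 1[u>a]$. For $a<1/\gamma$, integration shows that the right side equals $H(a)$. For $a\ge1/\gamma$ the second term vanishes. Since $\gamma e^{-\gamma u}\min\{u/\tau,1\}$ is nonincreasing on $[1/\gamma,1]$, its average over $[a,1]$ is at most its average over $[1/\gamma,1]$, which is at most $H(1/\gamma)/(1-1/\gamma)\le\kappa$. This proves the claim, so the required inequality holds in expectation.

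Finally, there are polynomially many independent choices, each with polynomially many outcomes. After fixing some of them, the probability that $S$ misses a given set of facilities is an explicit product. These probabilities give the conditional expectations of $\omega(S)$ and of each $D_i(f,S)$, so the method of conditional expectations finds $S$ deterministically.
\end{proof}

\subsection{A Randomized Algorithm}

\begin{theorem}\label{thm-rand}
For uncapacitated facility location, given the full rankings and $l$, we can compute in polynomial time a distribution over solutions with distortion at most $2.22$.
\end{theorem}

\begin{proof}
Take $\gamma=2.22$, $\tau=1$ and $\kappa=0.61$. The logarithmic derivative of $H(a)/(1-a)$ is
\[
\frac1{a+1/\gamma}+\frac1{1-a}-\gamma\ge\frac{4\gamma}{\gamma+1}-\gamma>0 .
\]
So this ratio is largest at $a=1/\gamma$, where it equals $2/(e(\gamma-1))<0.61$. Thus \eqref{eq-H} holds. Define
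\[
G(S;x,y)=\omega(S)+\sum_{i,f}x_{if}D_i(f,S)-\gamma\omega(y)-\kappa\Delta(x).
\]
For each $(x,y)\in Q$, Lemma~\ref{lem-round} finds a set $S$ with $G(S;x,y)\le0$.

We turn these responses into one distribution by the technique of Carr and Vempala \cite{CV}. Consider the linear system in $(x,y,s)$ with constraints $0\le x_{if}\le y_f\le s$, $\sum_fx_{if}=s$, and
\[
s\,\omega(S)+\sum_{i,f}x_{if}D_i(f,S)-\gamma\omega(y)-\kappa\Delta(x)\ge1\qquad\text{for every nonempty }S.
\]
Given a point which satisfies the first two groups of constraints, we can find a violated constraint in the third. If $s=0$ then all of them are violated, and otherwise we apply Lemma~\ref{lem-round} to $(x/s,y/s)$. So the ellipsoid method produces, in polynomial time, a family $\mathcal S$ of sets whose constraints already make the system infeasible.

By scaling, no $(x,y)\in Q$ has $G(S;x,y)>0$ for all $S\in\mathcal S$. By the minimax theorem, some distribution on $\mathcal S$ has $\E\,G(S;x,y)\le0$ for all $(x,y)\in Q$. We can find it with a linear program of polynomial size.

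Now fix a consistent $d$ and an optimum $O$ which assigns $i$ to $o_i$. Take $(x,y)$ to be this integral solution. By Lemma~\ref{lem-basic}(c) and (a), our expected cost is at most
\begin{align*}
\sum_id(i,o_i)+\E\Big[\omega(S)+\sum_iD_i(o_i,S)\Big]&\le\sum_id(i,o_i)+\gamma\omega(O)+\kappa\sum_i\Delta_i(o_i)\\
&\le\gamma\omega(O)+(1+2\kappa)\sum_id(i,o_i)=2.22\,\OPT.\qedhere
\end{align*}
\end{proof}

\subsection{A Deterministic Algorithm}

A deterministic algorithm must find one set which is good against every possible optimum. We do this in two stages. First we project each agent $i$ to a distribution $\pi_i$ over facilities, so that the agents lose little compared to any optimum. Then we round against these distributions.

Let $\bar D_i(f,g)=\Delta_i(g)$ if $f\succ_ig$, and $\bar D_i(f,g)=0$ otherwise. By Lemma~\ref{lem-basic}(b),
\begin{equation}\label{eq-bar}
d(i,g)\le d(i,f)+\bar D_i(f,g).
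\end{equation}
Let $Q'$ be the polytope of triples $(x,y,\pi)$ with $(x,y)\in Q$, $0\le\pi_{ig}\le2x_{ig}$, and $\sum_g\pi_{ig}=1$ for every $i$. One feasible choice of $\pi$, which we call $\pi(x)$, is the distribution of $f_i(u)$ for $u$ uniform in $(0,\frac12]$. For $(x',y')\in Q$ define
\[
J(x,y,\pi;x',y')=2.8\,\omega(y)+0.632\,\Delta(x)+\sum_{i,f,g}x'_{if}\pi_{ig}\bar D_i(f,g)-2.8\,\omega(y')-0.9\,\Delta(x').
\]

\begin{lemma}\label{lem-game}
We can find in polynomial time a point $(x,y)\in Q$ such that $J(x,y,\pi(x);x',y')\le0$ for all $(x',y')\in Q$.
\end{lemma}

\begin{proof}
Suppose first that $(x',y')$ is known, and respond with $(x',y',\pi(x'))$. With positions defined by $x'$, the facilities which $i$ strictly prefers to $f_i(u)$ have total length at most $u$. So the triple sum is at most $\sum_i2\int_0^{1/2}u\,\delta_i(u)\,du$.

For a threshold function $\mathbf 1[u>a]$, the term of this sum is $(\frac14-a^2)^+$. This is at most $0.268(1-a)$, since $a^2-0.268a+0.018$ has negative discriminant. Hence the triple sum is at most $0.268\,\Delta(x')$, and $J\le0$.

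The function $J$ is affine in $(x,y,\pi)$ and affine in $(x',y')$. By the minimax theorem, a single point of $Q'$ has $J\le0$ against all of $Q$. Both polytopes are given explicitly, so linear programming finds such a point. Finally, $\bar D_i(f,g)$ does not decrease as $g$ moves down the ranking of $i$, and $\pi(x)$ gives every prefix of this ranking the largest feasible probability. So replacing $\pi$ by $\pi(x)$ does not increase $J$ for any $(x',y')$.
\end{proof}

\begin{theorem}\label{thm-det}
There is a deterministic polynomial-time algorithm for uncapacitated facility location which, given the full rankings and $l$, has distortion at most $2.8$.
\end{theorem}

\begin{proof}
Take $\gamma=2.8$, $\tau=\frac12$ and $\kappa=0.632$. With $v=\gamma a$, condition \eqref{eq-H} becomes
\[
q(v):=(1+v)e^{-v}+0.316v\le0.8848+e^{-1.4}-e^{-2.8}\qquad\text{for }v\in[0,1].
\]
The right side exceeds 1.07. The function $q$ is concave on $[0,1]$, with $q(0.55)<1.0681$ and $|q'(0.55)|<0.002$. Its tangent at 0.55 shows that $q<1.07$ on $[0,1]$, so the condition holds.

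The algorithm computes $(x,y)$ by Lemma~\ref{lem-game}, and returns the set $S$ given by Lemma~\ref{lem-round}. Fix a consistent $d$ and an optimum $O$ which assigns $i$ to $o_i$. By Lemma~\ref{lem-basic}(c) and \eqref{eq-bar}, for every facility $g$,
\[
d(i,S)\le d(i,o_i)+\bar D_i(o_i,g)+D_i(g,S).
\]
Average this over $g$ with the weights $\pi=\pi(x)$, noting that $\sum_g\pi_{ig}D_i(g,S)=C_i^{1/2}(S)$. Using Lemma~\ref{lem-round}, then Lemma~\ref{lem-game} against $O$, and then Lemma~\ref{lem-basic}(a),
\begin{align*}
\omega(S)+\sum_id(i,S)&\le\sum_id(i,o_i)+\sum_{i,g}\pi_{ig}\bar D_i(o_i,g)+2.8\,\omega(y)+0.632\,\Delta(x)\\
&\le\sum_id(i,o_i)+2.8\,\omega(O)+0.9\sum_i\Delta_i(o_i)\\
&\le2.8\,\OPT.\qedhere
\end{align*}
\end{proof}

\section{Conclusion}

We used the part of the ranking below the top choice in two ways. For $k$-median it gives a stronger lower bound on the optimum, which a polynomial-time algorithm can exploit. For facility location it also lowers the distortion which is possible at all. We do not know whether our upper bounds are tight. Can distortion $3+\eps$ be achieved for $k$-median in polynomial time? Where between 2.2 and 2.8 is the optimal deterministic distortion of facility location, and can randomized algorithms go below it?

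\appendix
\section{Bad Examples and Lower Bounds}

In each example we give agent--facility distances which satisfy $|d(i,f)-d(i,g)|\le l(f,g)\le d(i,f)+d(i,g)$. Shortest paths then extend them to a metric on all points.

\begin{theorem}\label{thm-center}
Unless $\mathrm P=\mathrm{NP}$, no deterministic polynomial-time algorithm for $k$-center has distortion less than 5, even given the full rankings and $l$.
\end{theorem}

\begin{proof}
We use such an algorithm to decide whether a graph $G_0$ has a vertex cover of size at most $q$. Let $G$ consist of two disjoint copies of $G_0$, and let $k=2q+1$. Create a facility for every vertex and every edge of $G$. Each edge $e=uv$ defines a {\em triple} $\{e,u,v\}$, and an agent who ranks $e$ first, then $u$ and $v$, and then the other facilities. Two distinct facilities are at distance 2 if they share a triple, and 4 otherwise.

Suppose that $G_0$ has a cover of size at most $q$, so that $G$ has a cover $C$ of size at most $k-1$. We claim that the output $S$ meets every triple. If it misses the triple of $e$, put the agent of $e$ at distance $1+l(e,f)$ from each facility $f$. Put every other agent at distance 1 from the facilities in its triple, and 3 from the rest. These distances are consistent. The set $C\cup\{e\}$ costs 1 while $S$ costs 5, a contradiction.

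Conversely, if $S$ meets every triple, then replacing each edge in $S$ by one of its endpoints gives a cover of $G$ of size at most $2q+1$. One of the two copies of $G_0$ is then covered by at most $q$ vertices.
\end{proof}

\begin{theorem}\label{thm-top}
No algorithm for facility location which sees only the top choices, the opening costs, and $l$ has distortion less than 3, even if it is randomized.
\end{theorem}

\begin{proof}
There is one agent, whose top choice $g$ has opening cost 2. There are $r$ other facilities, each with opening cost $2/r$, and all distances between facilities are 2. Choose one of these $r$ facilities uniformly at random. Put the agent at distance 1 from it and from $g$, and at distance 3 from the rest. Then $\OPT\le1+2/r$. A set containing $g$ costs at least 3, and any other fixed set $S$ has expected cost $2|S|/r+3-2|S|/r=3$. The ratio tends to 3 as $r$ grows.
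\end{proof}

\begin{theorem}\label{thm-lower}
No deterministic algorithm for facility location has distortion less than $11/5$, even given the full rankings and $l$.
\end{theorem}

\begin{proof}
We use a product of two cycles, as in \cite{CLRVW}. Both the agents and the facilities are indexed by $\mathbb Z_3\times\mathbb Z_r$, so $n=3r$. Agent $(a,b)$ ranks the facilities $(a',b')$ in increasing lexicographic order of $((a'-a)\bmod3,\,(b'-b)\bmod r)$. All distances between facilities are 2, and all opening costs are $2n/3$. We call the first coordinate the {\em group}.

Let $S$ be the output. If $|S|\le3$, we claim that some facility $o$ is preferred to all of $S$ by at least $(1-\frac1r)\frac{4-|S|}3n$ agents. Suppose first that the members of $S$ are in distinct groups. Then some $(a,b)\in S$ is the favorite in $S$ of $4-|S|$ entire groups of agents, and we take $o=(a,b-1)$. If $S$ consists of two facilities in group $a$, take any $o$ in group $a-1$. In the remaining case $|S|=3$ and $S$ misses some group, and we take $o$ in that group. This proves the claim. If $|S|\ge4$, let $o$ be arbitrary.

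Put each agent at distance 1 from $o$ and from the facilities it prefers to $o$, and at distance 3 from the rest. Opening only $o$ costs $5n/3$. The cost of $S$ is at least
\[
\frac{2n}3|S|+n+2n\Big(1-\frac1r\Big)\frac{(4-|S|)^+}3\ge\frac{11n}3-\frac{2n}r ,
\]
so the ratio is at least $\frac{11}5-\frac6{5r}$, which tends to $11/5$ as $r$ grows.
\end{proof}

\end{document}
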